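# No-Regret Learners Without a Bounding Ball in Linear Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PELEG algorithm of Zaki, Mohan and Gopalan chooses measurements by playing exponential weights against a best-responding opponent, who is confined to a ball. Its authors regard the ball as a proof device and omit it in practice. We determine what happens without it. Consider a phase with $K$ arms in $\mathbb R^d$ that an optimal design completes in $T$ rounds. With the usual $1/\sqrt t$ learning rate, the phase length is bounded independently of the arms, but the worst case is a tower of exponentials of height $\Theta(dK)$. No tuning restores the usual guarantee: when $T=K^a$ with $a>1$, the best learning rates, even chosen with hindsight, lose a factor tending to exactly $a/(a-1)$. Replacing the update factor $e^x$ by $1+x$ removes the problem. Every phase then ends within $1+(\sqrt T+\sqrt{d\log K/2})^2$ rounds, with no ball and no condition number.

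## 1 Introduction

In best arm identification for linear bandits, a learner takes noisy measurements of $\langle x,\theta^*\rangle$ at arms $x$ of its choice until it can name the arm with the largest mean [1]. Phased elimination solves this problem nearly optimally, provided that a minimax experimental design is computed in each phase [2].

Zaki, Mohan and Gopalan [3] replace this computation by a game. In their algorithm, PELEG, a player MAX runs exponential weights over the arms, a player MIN answers with the most confusing alternative, and the pulls follow MAX's weights. To bound MAX's gains, MIN is restricted to a ball $B(0,D_m)$. This brings an eigenvalue $C=\lambda_{\min}(\sum_x xx^\top)$ and a second factor $\log(1/\delta)$ into the stated guarantee. Note 2 of [3] says that only the regret analysis needs the ball, and the experiments leave it out.

How long can a phase last without the ball? Lower bounds for online learning do not answer this, because MIN is not an adversary. Its moves are dictated by the arms, and they always give MAX an average gain no larger than the value of the game.

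We answer the question with matching upper and lower bounds, both for the standard learning rate and for the best possible one. We then show that the fault lies with the exponential update, and give learners that need no ball.

### 1.1 Related Work

Solving exploration games with no-regret learners is due to Degenne, Koolen and Ménard [4]. Related methods control the gains through a bounded parameter set [5], or through clipping and forced exploration [6]. All references to PELEG below are to the June 2020 text [3].

A weighted least squares solution lies in the convex hull of the basic solutions, and so is bounded uniformly over the weights [7, 8]. This gives a bound on the gains for each instance, but not a uniform one.

For adversarial sequences, Orseau, Lattimore and Legg [9] showed that exponential updates can overshoot on unbounded gains, while the linear update Prod [10] is robust. That contrast is the closest precedent for this paper. Their regret bound gives an overhead $O(\sqrt{KT\log K})$ here, and the width-independent method of Garg and Könemann [11] has the same dependence on $K$. We reduce the factor $K$ to $d$. Our logarithmic bound applies Cover's universal portfolio [12], with the analysis of Blum and Kalai [13].

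| MAX's learner, without a ball | Worst-case phase length | Source |
|---|---|---|
| Exponential weights, rate $c/\sqrt t$ | tower of height $\Theta(dK)$ | Theorem 1 |
| Exponential weights, best rates | $T+\Theta(T\log K/\log T)$ | Theorem 2 |
| Soft-Bayes | $T+O(\sqrt{KT\log K})$ | from [9] |
| Linear update | $T+O(\sqrt{dT\log K})$ | Theorem 3 |
| Universal portfolio | $T+O(d^2\log T)$ | Theorem 3 |

*Table 1. The last four rows are for large $T$.*

## 2 Problem Statement and Notation

An *instance* consists of arms $x_1,\dots,x_K$ spanning $\mathbb R^d$, $d\ge2$, and a subset of surviving arms. Arms may repeat. Let $\mathcal Y\neq\emptyset$ be the set of nonzero differences of survivors. For $z\in\mathbb R_+^K$ put $W(z)=\sum_k z^kx_kx_k^\top$, and let
$$B=\min_{w\in\mathcal P_K}\max_{y\in\mathcal Y}\|y\|^2_{W(w)^{-1}},$$
where $\mathcal P_K$ is the simplex. For singular $W$ we use the pseudoinverse on the range of $W$ and $+\infty$ off it.

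We scale MIN's alternatives so that the game has value one:
$$\mathcal H=\Big\{\lambda:\max_{y\in\mathcal Y}\langle y,\lambda\rangle\ge\sqrt B\Big\},\qquad \phi(z)=\inf_{\lambda\in\mathcal H}\|\lambda\|^2_{W(z)}=\frac{B}{\max_y\|y\|^2_{W(z)^{-1}}}.$$
The function $\phi$ is monotone and superadditive. Its maximum on $\mathcal P_K$ is $1$, attained at some $w^*$.

In round $t$, MAX plays $w_t\in\mathcal P_K$ and MIN returns any minimizer $\lambda_t$ for $\phi(w_t)$. Arm $k$ gains $u_t^k=\langle x_k,\lambda_t\rangle^2$. Write
$$z_t=\sum_{s\le t}w_s,\qquad G_t=\sum_{s\le t}u_s,\qquad S_t=\sum_{s\le t}\phi(w_s).$$
The *phase length* is $N=\min\{t:\phi(z_t)>T\}$, which always exceeds $T$. Phase $m$ of PELEG has $T=Br_m^2/\epsilon_m^2$, where $\epsilon_m$ is its accuracy and $r_m^2=8\log(K^2/\delta_m)$. We will repeatedly use
$$\langle w^*,u_t\rangle\ge1,\qquad \langle w_t,u_t\rangle=\phi(w_t)\le1,\qquad S_t\le T\ \text{ for }t<N.\tag{1}$$

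*Exponential weights* means $w_t^k\propto\exp(\eta_tG_{t-1}^k)$ with rates $\eta_t\ge0$. We write $\exp^{[h]}$ for the $\lceil h\rceil$-fold iterate of $\exp$.

An invertible linear map of the arms changes none of $B$, $u_t$ and $N$. We may therefore normalize any instance so that $\sum_kx_kx_k^\top=I$. **All our lower bounds thus hold with $\|x_k\|\le1$ and $C=1$.**

They also hold for actual pulls. PELEG's burn-in and tracking give arm $k$ at most $z_t^k+2$ pulls. Each of our lower bounds tests $\phi$ at a point of $\mathcal H$ whose gains are at most $2$. It therefore applies to the pulls if the threshold $T$ is raised by $4K$.

## 3 Overview of Techniques

**Overshoot.** By (1), $u_t^k\le1/w_t^k$. An arm that is $g$ behind has weight about $e^{-\eta g}$, so it may gain about $e^{\eta g}$ in one round. It then takes almost all the weight until the others catch up.

**Cascades.** When a set of arms is far ahead, MIN must answer with a vector almost orthogonal to all of them. We arrange that this vector is enormous and gives the lead to a second prescribed set, and so on. Each step uses one very small entry of the arm matrix and adds one level to the tower.

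**Why cascades end.** The scales available to MIN are ratios of minors of the arm matrix. There may be exponentially many, but they depend on only $dK$ numbers. Hence only $O(dK)$ of them can be widely separated.

**Why the linear update works.** Under the factor $1+\eta u$, an arm is credited with only $\log(1+\eta u)$, so large gains are undercounted. However, whenever some arm gains $M$, the Kiefer–Wolfowitz design gains at least $M/d$. Adding a small multiple of that design to $w^*$ recovers the loss.

## 4 Algorithm and Phase Length Bounds

**Theorem 1 (Standard rates).** *Let MAX use exponential weights.*

*(a) If $\eta_t=c/\sqrt t$ with $c>0$, then on every instance*
$$N\le\exp^{[10dK]}(K+T+c+1/c+32).$$
*On each fixed instance, $N=T+O(\sqrt T)$ as $T\to\infty$.*

*(b) For all sufficiently large $K$ and all $8\le d\le\sqrt K$, there is an instance with two survivors on which*
$$N\ge\exp^{[dK/180]}(1)$$
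*for every $T\ge2$ and all rates $\eta_t\ge K^{-1/4}/\sqrt t$.*

*(c) For every $c>0$, every $d\ge2$ and all sufficiently large $T$, there is an instance with $K=3d-1$ on which $\eta_t=c/\sqrt t$ gives $N\ge\exp^{[d-2]}(T)$.*

For fixed $c$ and $2\le T\le\exp^{[dK]}(1)$, parts (a) and (b) show that the height of the tower is $\Theta(dK)$. Part (c) shows that making $c$ small as a function of $d$ and $K$ does not prevent a tower.

We next allow arbitrary rates. Let $\rho(K,T)$ be the supremum, over instances with $K$ arms, of the infimum of $N/T$ over all rate sequences. A lower bound on $\rho$ applies to every self-tuning rule, including AdaHedge [14].

**Theorem 2 (Best rates).** *For $a>0$,*
$$\lim_{K\to\infty}\rho(K,K^a)=\begin{cases}a/(a-1),&a>1,\\ \infty,&a\le1.\end{cases}$$
*For fixed $K\ge20$ and $T\to\infty$, $\rho(K,T)=1+\Theta(\log K/\log T)$. The lower bounds hold in the plane. The upper bounds use a constant rate depending only on $K$ and $T$.*

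Thus exponential weights can guarantee a factor $1+\alpha$ only in phases of length $K^{\Omega(1/\alpha)}$. For the following algorithm, length $O(d\log K/\alpha^2)$ is enough.

> **Algorithm 1: one phase, without a ball**
>
> **Input:** arms, survivors, $\epsilon_m$, $r_m$, and $\alpha>0$. Let $w$ be uniform and $z=0$. Repeat:
>
> 1. Set $z\leftarrow z+w$. Pull each arm $k$ until it has $\lceil z^k\rceil$ pulls in this phase.
> 2. Stop if $\max_{y\in\mathcal Y}\|y\|^2_{W(z)^{-1}}<\epsilon_m^2/r_m^2$.
> 3. Choose $y\in\mathcal Y$ maximizing $\|y\|_{W(w)^{-1}}$, and set $\lambda=\epsilon_mW(w)^{-1}y/\|y\|^2_{W(w)^{-1}}$.
> 4. Multiply each $w^k$ by $1+\frac{\log K}{\alpha r_m^2}\langle x_k,\lambda\rangle^2$ and renormalize.

**Theorem 3 (Learners that need no ball).**

*(a) On every instance, Algorithm 1 makes at most $N+K$ pulls, and*
$$N\le1+(1+\alpha)\Big(T+\frac{d\log K}{2\alpha}\Big).$$
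*For the best $\alpha$, this bound is $1+(\sqrt T+\sqrt{d\log K/2})^2$.*

*(b) Let $p=\min\{K,d(d+1)/2\}$. The universal portfolio over design matrices has $N\le T+1+p\log(10+6T/p)$.*

**Corollary 4.** *Suppose the noise is $1$-subgaussian and all gaps $\Delta_x$ are at most $1$. Run PELEG with Algorithm 1 as its phase, taking $\alpha=1$, $\epsilon_m=2^{-m-1}$ and $\delta_m=\delta/(2m^2)$. Put*
$$\bar m=\lceil\log_2(2/\Delta_{\min})\rceil,\qquad H=\min_w\max_{x\ne x^*}\frac{\|x^*-x\|^2_{W(w)^{-1}}}{\Delta_x^2}.$$
*With probability at least $1-\delta$, the best arm $x^*$ is returned after at most*
$$\bar m\big(1024H\log(2\bar m^2K^2/\delta)+d\log K+K+1\big)$$
*pulls.*

The leading term has the order obtained in [2] with a minimax oracle. It contains neither $C$ nor a second $\log(1/\delta)$.

**Note 1.** The instances in Theorem 1(b,c) have extremely small entries, as they must by (3) below. The theorem concerns what can be guaranteed in terms of $d$, $K$, $C$ and $T$.

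**Note 2.** PELEG's own rate is scaled to its ball and is covered by Theorem 2, not by Theorem 1(b). In our units it is $c_m/\sqrt t$ with $c_m=\sqrt{8\log K}\,\epsilon_m^2/(BD_m^2)$. This is so small that MAX stops learning in late phases.

To see this, take survivors $e_1,e_2$ and $K-2$ zero arms. The ball is inactive, and each survivor gains $1$ per round. The definitions in [3] give $c_m\sqrt T=2^{-m-1}\log K/(\sqrt2-1)$. For large $m$, the survivors therefore hold weight at most $4/K$ throughout the first $KT/8$ rounds, and the phase lasts longer than that. Lemma 2 of [3] asserts the bound $4T+1$ on this instance, so it is false as stated. Its proof divides by a quantity that it later shows to be negative. We do not use that lemma.

## 5 Sketch of the Analysis

The lower bounds are explicit constructions. The uniform upper bound has two ingredients.

**1. A gap between scales bounds the gains.** For $y\in\mathcal Y$, an arm $k$, and a set $J$ of $d-1$ arms with $\det(y,X_J)\ne0$, define the *basic value*
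$$b_{y,J,k}=\sqrt B\,\frac{\det(x_k,X_J)}{\det(y,X_J)}.$$

**Lemma 5.** *Let $\lambda$ be a best response to a strictly positive $w$. If no basic value has modulus in $(L,L']$, then*
$$|\langle x_k,\lambda\rangle|\le L+\frac1{w^kL'}.$$

The scales above $L'$ are thus invisible until some weight falls below $1/L'$. If $L'$ is doubly exponential in a large $L$, the phase ends before this happens.

**2. There is always such a gap.**

**Lemma 6 (Key Lemma).** *Let $\nu=dK+1$ and $D=4\nu^4$. No instance has basic values $b_1,\dots,b_{2\nu}$ with $|b_1|\ge2$ and $|b_{i+1}|\ge|b_i|^D$ for all $i$.*

The proof is a pigeonhole argument in the style of Siegel's lemma. Such values would have more distinct sums of monomials than there are polynomials available to express them. Complete proofs are in the appendices.

## 6 Concluding Remarks

Dropping the ball is asymptotically harmless on each fixed instance, but it destroys every elementary worst-case bound for the standard learning rate. The exponential and linear updates, usually treated as interchangeable, differ in this game by a tower.

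Two questions remain. We do not know whether Theorem 3(a) is tight for the linear update. We also do not know whether two survivors can produce a tower when the learning rate is exponentially small in $K$.

## References

[1] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. NeurIPS, 2014.

[2] T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.

[3] M. Zaki, A. Mohan, A. Gopalan. Explicit best arm identification in linear bandits using no-regret learners. arXiv:2006.07562, 2020.

[4] R. Degenne, W. Koolen, P. Ménard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.

[5] R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.

[6] P. Ménard. Gradient ascent for active exploration in bandit problems. Preprint, 2019.

[7] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. Linear Algebra Appl., 1990.

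[8] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl., 1989.

[9] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. ALT, 2017.

[10] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[11] N. Garg, J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput., 2007.

[12] T. Cover. Universal portfolios. Mathematical Finance, 1991.

[13] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. Machine Learning, 1999.

[14] S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. JMLR, 2014.

[15] J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math., 1960.

## A Technical lemmas

**Proof of Lemma 5.** Put $W=W(w)$. A best response has the form $\lambda=\sqrt B\,W^{-1}y/\|y\|^2_{W^{-1}}$ with $\|y\|^2_{W^{-1}}\ge B$. With $w_J=\prod_{k\in J}w^k$, the Cauchy–Binet formula gives
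$$x^\top\operatorname{adj}(W)\,x'=\sum_{|J|=d-1}w_J\det(x,X_J)\det(x',X_J).$$
Draw $J$ with probability proportional to $w_J\det(y,X_J)^2$, and put $b=b_{y,J,k}$. Then
$$\mathbb Eb=\langle x_k,\lambda\rangle,\qquad \mathbb Eb^2\le B\frac{\|x_k\|^2_{W^{-1}}}{\|y\|^2_{W^{-1}}}\le\frac1{w^k}.$$
By hypothesis $|b|\le L+b^2/L'$. Take expectations. ∎

**Lemma 7.** *Let $\eta_s=c/\sqrt s$. If $t<N$ and all gains up to round $t$ are at most $R$, then*
$$\sqrt t\le\sqrt T+\frac{\log K}{c}+\frac{cR^2}{4}.\tag{2}$$

*Proof.* This is the standard regret bound. The function $\Phi(\eta,G)=\eta^{-1}\log(K^{-1}\sum_ke^{\eta G^k})$ is nondecreasing in $\eta$. Hoeffding's lemma gives
$$\Phi(\eta_s,G_s)-\Phi(\eta_s,G_{s-1})\le\phi(w_s)+\eta_sR^2/8.$$
By (1), $\Phi(\eta_t,G_t)\ge t-(\log K)/\eta_t$. Summing over $s$ gives $t\le T+(\log K/c+cR^2/4)\sqrt t$. ∎

## B Proof of Key Lemma

Suppose such values exist. Order the monomials $\prod_i|b_i|^{a_i}$, for $a\in\{0,\dots,D-1\}^{2\nu}$, lexicographically with the last exponent most significant. Since $|b_{i+1}|\ge2\prod_{j\le i}|b_j|^{D-1}$, each monomial is at least twice the previous one. Their $2^{D^{2\nu}}$ subset sums are therefore distinct.

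Regard $\sqrt B$ and the entries of the arms as $\nu$ variables. Then $|b_i|$ is the value of $f_i/g_i$, where $f_i$ and $g_i$ are integer polynomials of degree at most $d+1\le\nu$ and coefficient $\ell_1$ norm at most $2\,d!$. After multiplication by the nonzero number $\prod_ig_i^{D-1}$, the sum over a subset $A$ is the value of
$$P_A=\sum_{a\in A}\prod_if_i^{a_i}g_i^{D-1-a_i}.$$
Hence the polynomials $P_A$ are distinct.

Each has degree less than $2\nu^2D$, so at most $(2\nu^2D)^\nu$ monomials can occur. Since $4\,d!\le2^{\nu-1}$, each coefficient has modulus at most
$$D^{2\nu}(2\,d!)^{2\nu D}\le2^{2\nu(\nu-1)D}.$$
There are thus at most $2^{(2\nu^2D)^{\nu+1}}$ possibilities for $P_A$. As $\nu\ge5$,
$$(2\nu^2D)^{\nu+1}=(2\nu^2)^{3\nu+3}<(2\nu^2)^{4\nu}=D^{2\nu},$$
a contradiction. ∎

## C Proofs of bounds on phase length

### C.1 Theorem 1(a)

Let $\chi$ be the largest modulus of a basic value. Lemma 5 with $L'\to\infty$ bounds all gains by $\chi^2$. By (2),
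$$N\le1+\big(\sqrt T+\log K/c+c\chi^4/4\big)^2.\tag{3}$$
This proves the claim for a fixed instance.

For the uniform bound, put $L_i=\exp^{[2i]}(K+T+c+1/c+32)$. We have $L_{i+2}\ge L_{i+1}^D$. By Lemma 6, one of the intervals $(L_i,L_{i+1}]$ with $i=0,2,\dots,4\nu-2$ contains no modulus of a basic value. Call it $(L,L']$, so that $L'=e^{e^L}$.

Suppose $0\le t<N$ and all gains so far are at most $4L^2$. Then (2) gives $\sqrt t\le5L^5$, so $\eta_{t+1}G_t^k\le20L^8$. Since $L\ge32$,
$$w_{t+1}^k\ge e^{-21L^8}\ge1/L'.$$
By Lemma 5, the next gains are at most $(L+1)^2\le4L^2$. Induction gives $N\le25L^{10}+1\le L'\le L_{4\nu}$. Finally, $8\nu\le10dK$. ∎

### C.2 Theorem 1(b)

Throughout, $K$ exceeds a sufficiently large absolute constant. Put $q=\lfloor(d-6)/2\rfloor\ge d/9$. Choose $p\in[K/20,K/15]$ coprime to $q$, and let $n=pq\ge dK/180$. Set
$$\sigma=K^{-4},\qquad \gamma=\tfrac14\big(1-\cos\tfrac\pi p\big)\ge K^{-2},\qquad v_k=\big(\cos\tfrac{\pi k}p,\sin\tfrac{\pi k}p\big)\quad(0\le k<p).$$
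Let $M_0=K^4$, let $M_j=e^{M_{j-1}}$ for $1\le j<n$, and let $M_n=1$.

**Coordinates and states.** A vector has two scalar coordinates $h,\tau$ and two *banks* $(\xi^b,\beta^b)\in\mathbb R^q\times\mathbb R^2$, for $b\in\{0,1\}$. Write $s^b=\sum_i\xi_i^b$ and $\bar b=1-b$. Indices of $\xi$ are read modulo $q$, and those of $v$ modulo $p$. If $d$ is odd, one extra arm occupies a separate last coordinate. Every best response vanishes there, so we ignore that coordinate.

For $0\le j<n$ and $b=j\bmod2$, the *state* $\mu_j$ has
$$h=1,\qquad \xi_j^b=M_j,\qquad \beta^b=M_jv_j,$$
and all other coordinates zero. The last state $\mu_n$ has $h=1$ and all other coordinates zero.

**Arms.** We write arms as linear forms. The survivors are $\pm h$. The *working arms* have the form $g+\sigma f$, with a *selector* $g$ and a *constraint* $f$. There is one arm for each constraint in the table. Here $j(k,i)\in[0,n)$ is congruent to $k$ modulo $p$ and to $i$ modulo $q$.

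| Group | Selector | Constraints |
|---|---|---|
| Start | $\tau$ | $0$; and $(a-a(\mu_0)h)/M_0$ for each bank coordinate $a$ |
| Reset$(b)$ | $s^{\bar b}$ | $0$; $\tau$; each coordinate of bank $\bar b$ |
| Column$(b,i)$ | $s^{\bar b}-\xi^{\bar b}_{i-1}$ | $\xi_i^b$ |
| Row$(b,k)$ | $\langle v_{k-1},\beta^{\bar b}\rangle$ | both coordinates of $\beta^b-s^bv_k$; and $h-\sum_i\xi_i^b/M_{j(k,i)}$ |
| End, with $b=(n-1)\bmod2$ | $\frac{1+\gamma}2\big(\xi^b_{n-1}+\langle v_{n-1},\beta^b\rangle\big)$ | $0$; each coordinate except $h$ |

This uses $6p+O(d)\le K/2$ arms. The remaining $F\ge K/2$ arms are *fillers*, each equal to $h-\tau\sqrt{d'/F}$, where $d'=2q+5$ is the size of Start. Assign selector $0$ to the arms that are not working arms.

Selectors and constraints have coefficient $\ell_1$ norm at most $d$, and arms have norm at most $2d$. The coefficient of $h$ has modulus at most $1$ in every arm, and at most $\sigma$ in a working arm. Hence $B=4$. Up to sign, MIN minimizes the weighted sum of gains subject to $h=1$.

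Let $J_0$ be Start and $J_n$ be End. For $0<j<n$ and $b=j\bmod2$, let $J_j$ consist of Reset$(b)$, Row$(b,j)$, and all Column$(b,i)$ with $i\not\equiv j\pmod q$. A set of arms *leads by $\Lambda$* if the cumulative gain of each member exceeds that of every nonmember by at least $\Lambda$.

**Claim 1.** *If $J_j$ leads by $\Lambda$ before round $t$, then*
$$\|\lambda_t-\mu_j\|_\infty\le K^{11}M_j^2e^{-\eta_t\Lambda/2}.\tag{4}$$

*Proof.* All arms in $J_j$ vanish at $\mu_j$. Comparing the objective at $\lambda_t$ and at $\mu_j$ gives
$$r:=\max_{x\in J_j}|x(\lambda_t)|\le2d\sqrt K\,M_je^{-\eta_t\Lambda/2}.$$
It suffices to show that $\|\lambda_t-\mu_j\|_\infty\le K^9M_jr$. For Start and End, this follows by subtracting the arm with constraint $0$ from the others.

For $0<j<n$, the same subtraction in Reset bounds $\tau$ and each coordinate of bank $\bar b$ by $2r/\sigma$. Every selector in $J_j$ then has modulus at most $3r/\sigma$, so every constraint has modulus at most $r'=4r/\sigma^2$. The Column arms give $|\xi_i^b|\le r'$ for $i\not\equiv j$. The last Row arm gives $|\xi_j^b-M_j|\le qM_jr'$. The other two give $\|\beta^b-M_jv_j\|_\infty\le3qM_jr'$. Since $12q/\sigma^2\le K^9$, the claim follows. ∎

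**Claim 2.** *After round 1, $J_0$ leads by $\sqrt K/10$.*

*Proof.* The weights are uniform, so comparison with $\mu_n$ bounds every gain by $K$. Each coordinate other than $h$ is at most twice the largest selector in modulus. Hence $\|\lambda_1\|_\infty\le3\sqrt K$.

Put $\zeta=\tau\sqrt{d'/F}$. The survivors contribute $2$ to the sum of gains. The fillers and Start contribute
$$F(1-\zeta)^2+F\zeta^2+o(1)=F/2+2F(\zeta-\tfrac12)^2+o(1).$$
Taking $\zeta=1/2$ and both banks zero makes the entire sum $F/2+2+o(1)$. At the minimizer, therefore, $\zeta=1/2+o(1)$ and the other working arms gain $o(1)$. Each Start arm gains $(1+o(1))F/(4d')$, while every other arm gains at most $1$. ∎

**Claim 3.** *For $0\le j<n$, the right side of (4) is at most $1$ in round $j+2$. After that round, $J_{j+1}$ leads by $M_j^2/(2K^2)$.*

*Proof.* We use induction. For $j=0$, Claim 2 gives $\eta_2\Lambda\ge K^{1/4}/15$, which suffices. For $j\ge1$, we have $\eta_{j+2}\ge K^{-5/4}$, so the previous lead gives $\eta_{j+2}\Lambda/2\ge3M_{j-1}$. This suffices because $M_j=e^{M_{j-1}}$.

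Now evaluate the selectors at $\mu_j$. If $j<n-1$, those in $J_{j+1}$ equal $M_j$. The other Row selectors have modulus at most $(1-4\gamma)M_j$. Since $p$ and $q$ are coprime, $j$ differs from $n-1$ modulo at least one of them, so the End selector has modulus at most $(1+\gamma)(1-2\gamma)M_j$. All remaining selectors vanish. If $j=n-1$, the End selector equals $(1+\gamma)M_j$ and all others have modulus at most $M_j$. In both cases, $J_{j+1}$ has a margin of at least $\gamma M_j$.

The value of any arm at $\lambda_{j+2}$ differs from its selector at $\mu_j$ by at most
$$2d+1+\sigma dM_j\le\gamma M_j/10.$$
Thus the gains in $J_{j+1}$ exceed all others by at least $0.7\gamma M_j^2$, and no gain exceeds $4M_j^2$. The earlier gains of any arm total at most $K+4\sum_{i<j}M_i^2\le0.2\gamma M_j^2$. The stated lead follows. ∎

**The stall.** Put $M=M_{n-1}$. We show that $J_n$ leads by $M^2/(4K^2)$ in all rounds $n+2\le t\le M$. While it does, $\eta_t\Lambda\ge M$, so (4) gives $\|\lambda_t-\mu_n\|_\infty\le1$. All gains are then at most $16K$. The lead from Claim 3 therefore falls by at most $16KM\le M^2/(4K^2)$, as required.

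Finally, test $\phi(z_{\lfloor M\rfloor})$ at $\mu_n\in\mathcal H$.

- Round 1 contributes at most $1$.
- In round $j+2$ with $j<n$, Claim 3 bounds the weight outside $J_j$ by $K^{-21}$. The round contributes at most $\sigma^2+K^{-21}$.
- Each later round contributes at most $Ke^{-M}$, since the End arms vanish at $\mu_n$.

The total is less than $2$. Hence $N\ge M\ge\exp^{[n]}(1)$. ∎

### C.3 Theorem 1(c)

We use *diagonal instances*. The survivors are $\pm e_j/\sqrt{R_j}$ for $1\le j\le d$, where $R_1=1$ and $R_j\ge1$. Every arm is a multiple of some $e_j$ with length at most $1$, and each $e_j$ is an arm.

Put $\kappa=\sum_j1/R_j$. Then $B=4\kappa$. MIN *plays a coordinate* $j$ minimizing $R_jW(w_t)_{jj}$, and an arm $ae_j$ then gains $\kappa R_ja^2$. Testing at $\sqrt\kappa\,e_1$ gives
$$\phi(z)\le\kappa W(z)_{11}.\tag{5}$$

For Theorem 1(c), the arms are the survivors and $e_2,\dots,e_d$. Set
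$$s_2=\lfloor T/4\rfloor,\qquad R_j=e^{c\sqrt{s_j}/2},\qquad s_{j+1}=\lfloor R_j/4\rfloor\qquad(2\le j\le d).$$
For large $T$, all these $R_j$ exceed $4d$, and $\kappa\le2$. Write $G^j$ for the cumulative gain of $e_j$.

Coordinate $j\ge2$ is played only when $G^j<G^1$, and hence at most $1+t/R_j$ times in $t$ rounds. Coordinate 1 is therefore played at least $s_j/2+1$ times in the first $s_j$ rounds. At the last of these plays, $e^{\eta_tG^1}\ge R_j$. If $j$ were still unplayed, MIN's choice would require $2e^{\eta_tG^1}\le R_j+2$, which is impossible. So $j$ is played by round $s_j$.

For $s_j<t\le s_{j+1}$, it follows that $G^j-G^1\ge R_j/2$. Hence $W(w_t)_{11}\le2e^{-c\sqrt{R_j}}$, and these rounds add at most $1$ to $W(z)_{11}$ in total. By (5), $\phi(z_{s_{d+1}})\le2(s_2+d)\le T$.

For large $T$ we have $s_{j+1}^{1/3}\ge\exp(s_j^{1/3})$. Therefore $N>s_{d+1}\ge\exp^{[d-2]}(T)$. ∎

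### C.4 Theorem 2

**Lower bound.** Let $K\ge20$ and $T\ge3$. Put
$$\ell=\lceil\log K\rceil,\qquad F=K-4-\ell,\qquad \gamma=\min\Big\{1,\frac{\log(F/\ell)}{\log(\ell^2T)}\Big\}.$$
Take the diagonal instance with $d=2$ and $R_2=\ell T$. Besides the four survivors, it has $\ell$ copies of $e_2$ and $F$ copies of $\sqrt{1-\gamma}\,e_1$. Let $G$ be the current cumulative gain of $e_1$, and $\omega_t$ the total weight on the survivors $\pm e_1$.

In each round before the first play of coordinate 2, MIN's choice implies $2e^{\eta_tG}\le\ell R_2+2$. Hence $e^{\eta_tG}\le\ell^2T$, and
$$\omega_t\le2e^{\gamma\eta_tG}/F\le2/\ell.$$
After that play and up to round $R_2$, each copy of $e_2$ has cumulative gain at least $\kappa R_2\ge G$. Again $\omega_t\le2/\ell$.

Thus $W(w_t)_{11}\le1-\gamma(1-2/\ell)$ in all but one of the rounds $t\le R_2$. Since $T/\kappa\ge T-1$, inequality (5) shows that either $N>R_2$ or
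$$N\ge\frac{T-2}{1-\gamma(1-2/\ell)}.\tag{6}$$
The right side is at most $R_2$, so (6) holds in both cases, whatever the rates.

**Upper bound.** Suppose $T\ge3$ and $\Lambda=\log\big(T/(K\log^2T)\big)>0$. Put $\xi=1/\log T$, and use the constant rate $\eta=\Lambda/((1+\xi)T)$. Let $Z_t=\sum_ke^{\eta G_t^k}$. We claim that for $t<N$,
$$\log Z_t\le\log K+(1+\xi)\eta S_t\le\log K+\Lambda.$$
If this holds at $t-1$, then (1) gives
$$\eta u_t^k\le\eta/w_t^k\le\eta Z_{t-1}\le\xi.$$
Since $e^x\le1+(1+\xi)x$ on $[0,\xi]$, the claim holds at $t$.

Also $\log Z_t\ge\eta t$ by (1). Hence
$$N\le1+\Big(1+\frac1{\log T}\Big)\Big(1+\frac{\log K}{\Lambda}\Big)T.\tag{7}$$
When $T=K^a$, we have $\gamma\to\min\{1,1/a\}$ and $\Lambda/\log K\to a-1$. Both assertions of the theorem now follow from (6) and (7). ∎

### C.5 Theorem 3

**(a)** In our units, step 4 multiplies $w^k$ by $1+\eta u^k$, where $\eta=\log K/(\alpha T)$. The sum of the unnormalized weights starts at $K$ and is multiplied by $1+\eta\phi(w_s)$ in round $s$. For every $k$ and $t<N$, it follows that
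$$\sum_{s\le t}\log(1+\eta u_s^k)\le\log K+\eta T.\tag{8}$$

The Kiefer–Wolfowitz theorem [15] gives $w^G\in\mathcal P_K$ with $\|x_k\|^2_{W(w^G)^{-1}}\le d$ for all $k$. Fix a round and put $M=\max_ku^k$. By Cauchy–Schwarz, $\langle w^G,u\rangle\ge M/d$.

Let $v=w^*+\frac{\eta d}2w^G$. Concavity, (1), and the inequality $\log(1+x)\ge2x/(2+x)$ give
$$\sum_kv^k\log(1+\eta u^k)\ \ge\ \frac{\log(1+\eta M)}M\langle v,u\rangle\ \ge\ \frac{\log(1+\eta M)}M\Big(1+\frac{\eta M}2\Big)\ \ge\ \eta.$$
Multiplying (8) by $v^k$ and summing over $k$ yields
$$\eta(N-1)\le(1+\eta d/2)(\log K+\eta T),$$
which is the stated bound. Rounding up adds at most $K$ pulls.

**(b)** Let $\mathcal W=\{W(w):w\in\mathcal P_K\}$, a polytope of dimension at most $p$. MAX chooses $w_t$ so that $W(w_t)$ is the mean of the density on $\mathcal W$ proportional to $\prod_{s<t}\|\lambda_s\|_W^2$. By telescoping, $\prod_{s\le t}\phi(w_s)$ is the uniform average of $\prod_{s\le t}\|\lambda_s\|^2_W$ over $\mathcal W$.

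Put $a=p/(t+p)$. The set $(1-a)W(w^*)+a\mathcal W$ has relative volume at least $a^p$, and on it every factor is at least $1-a$. Using $x\ge1+\log x$, we obtain
$$S_t\ge t+\log\big(a^p(1-a)^t\big)\ge t-p\log\big(e(1+t/p)\big).$$
Take $t=N-1$. Since $1+\log(1+x)\le x/2+1.2$, we first get $t\le2T+2.4p$. Substituting this into the logarithm proves the bound. ∎

## D Proof of bound on sample complexity

Given the survivors, the pulls in a phase are deterministic. When the phase stops, the least squares error in each direction $y\in\mathcal Y$ is subgaussian with variance proxy at most $\epsilon_m^2/r_m^2$. It exceeds $2^{-m-2}$ with probability at most $\delta_m/K^2$. By a union bound over ordered pairs and phases, with probability at least $1-\delta$ this never happens.

PELEG removes an arm when another is estimated to beat it by more than $2^{-m-2}$. On the event above, $x^*$ always survives, and every survivor of phase $m$ has gap at most $2^{-m-1}$. There are therefore at most $\bar m$ phases.

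The arms entering phase $m$ have gaps at most $2^{1-m}$. The triangle inequality through $x^*$ gives $B\le4^{2-m}H$, so $T\le512H\log(K^2/\delta_m)$. Summing Theorem 3(a) over the phases proves Corollary 4. ∎
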